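\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\cost}{\mathrm{cost}}

\title{Language Generation with Infinite Contamination\\ by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In language generation in the limit, an algorithm reads examples from an unknown language and must, from some point on, write only new strings of that language. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ26a} determined when this can be done although infinitely many examples are wrong and infinitely many valid strings are withheld. Their generators test each candidate language against a noise threshold, order the candidates, and intersect a prefix of the order. We give a simpler proof of their main theorem, at full strength.
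\begin{itemize}
\item \textbf{Vanishing Noise:} Split the examples by each language in turn, and keep the larger part. A pigeonhole argument shows that this generates from every countable collection. It needs no noise thresholds, priorities, or union bound.
\item \textbf{Constant Noise:} Let the languages choose the output by a weighted vote. One inequality shows that this succeeds whenever any generator does. It needs no ordering of the candidates and no stabilization lemma.
\end{itemize}
Each argument is one paragraph long and starts from the definitions.
\end{abstract}

\section{Introduction}

Gold \cite{Gol67} asked when an unknown language can be identified from positive examples, and found that even the regular languages cannot be. Kleinberg and Mullainathan \cite{KM24}, motivated by language models, asked the learner only to produce new valid strings. In their game an adversary picks a target $K$ from a known collection $\cL=\{L_1,L_2,\dots\}$ and lists its elements. The generator answers each example with an unseen string, and wins if all but finitely many answers lie in $K$. They proved that it can win for every countable $\cL$.

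\paragraph{Language Generation under Contamination.}
Real data contains invalid strings (\emph{noise}) and lacks valid ones (\emph{omissions}). Countable collections stay generable under finite noise \cite{RR25}, and under omissions without noise \cite{BPZ26}. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ26a} allowed both at once, in infinite amounts, and found the exact limits of generation. The obstacle in their setting is that no finite sample rules out any language. They overcome it with a scheme of changing priorities, and they ask how far priorities can be avoided \cite[Remark~5.3]{MVYZ26a}.\footnote{Numbered references to \cite{MVYZ26a} follow the arXiv version of November 2025.} This suggests a broader question.

\begin{mdframed}
\textbf{Question.} How much machinery does generation under infinite contamination require?
\end{mdframed}

\paragraph{Roadmap.}
The rest of this section states the theorem and compares the proofs. Section~\ref{sec:related} covers earlier work. Sections~\ref{sec:prelim} and~\ref{sec:generation} contain the definitions and the complete proof, and can be read on their own.

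\subsection{Informal Results}

We reprove Informal Theorem~1 of \cite{MVYZ26a}, whose formal versions are Theorems~5.1 and~5.4 there.

\begin{inftheorem}[Generation under Contamination \cite{MVYZ26a}]
Allow arbitrary omissions.
\begin{enumerate}
\item If the fraction of invalid examples tends to $0$, every countable collection is generable in the limit (Theorem~\ref{thm:vanishing}).
\item Suppose instead that this fraction is eventually at most $c\in(0,1)$. Then a countable collection is generable exactly when any finitely many of its languages that fit a common input have infinite intersection (Theorem~\ref{thm:constant}). For every $c$, some finite collection fails this test (Example~\ref{ex:finite}).
\end{enumerate}
\end{inftheorem}

Our contribution is the two generators and their analysis. The impossibility arguments of \cite{MVYZ26a} are already short, and we include them for completeness. That paper also studies dense generation. We do not reprove those results, apart from two sufficiency statements that follow from our arguments (Appendix~\ref{app:sets}).

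\subsection{Technical Overview}

\paragraph{The Earlier Proofs.}
The simplest proofs we know of are the two in \cite{MVYZ26a}. The first covers both parts. It gives $L_i$ a noise threshold, records when $L_i$ last exceeded it, sorts the languages by the resulting priorities, and takes the longest prefix with infinite intersection. The analysis shows that the front of the order stabilizes and that the chosen prefix eventually contains this front (Lemma~4.1, Corollary~4.2, and Lemma~5.2 there). For vanishing noise, the thresholds are made summable, and a union bound shows that the front has infinite intersection.

The second proof (Appendix~B.1 there) covers vanishing noise only. It drops the priorities but keeps the summable thresholds. It uses the union bound to show that languages with finite intersection eventually cannot all pass the test together, and applies this to every such subcollection up to the target.

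\paragraph{Vanishing Noise: The Examples Vote.}
Both earlier proofs judge each language separately, and must then show that the accepted languages are compatible. We make the decisions compatible by construction. The examples vote on whether to be inside or outside $L_1$, and the losers are discarded. The survivors vote on $L_2$, and so on. After $z$ votes, at least $n/2^z$ of the $n$ examples remain, all in one cell of the Venn diagram of $L_1,\dots,L_z$. If $K=L_z$, a cell can be useless in two ways: it is finite, or it lies outside $K$. In both cases it holds $o(n)$ examples, so a single count excludes both. The winning cell may change forever without harm.

\paragraph{Constant Noise: The Languages Vote.}
Here the order in which examples arrived can matter (Appendix~\ref{app:order}), and we keep one idea of \cite{MVYZ26a}: penalize a language whenever its noise rate exceeds $c$. We use the penalty to halve a weight, and output the new string that is rejected by the least total weight. Some new string is rejected by a weight tending to $0$, while the weight of $K$ stays bounded below. This comparison replaces the sorting, the stopping rule, and the three auxiliary statements above.

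\subsection{Open Problems}

Our first generator selects the set it draws from using only the unordered sample. Which collections admit such a generator under constant noise? Appendix~\ref{app:order} shows that being generable is not enough. It would also be useful to have equally short proofs of the element-based density results of \cite{MVYZ26a}.

\section{Related Work}\label{sec:related}

\paragraph{Generation with Noise.}
Finite noise was introduced in \cite{RR25} and studied further in \cite{BPZ26,LZ26,BC26}. The private generator of \cite{MVYZ26b} builds on the method of \cite{MVYZ26a} and inherits its tolerance to contamination. Cai, Li, Shen, Wang, and Zhang \cite{CLSWZ26} simplify a different part of the theory, namely dense generation from valid examples.

\paragraph{Sources of the Techniques.}
Drawing from the last infinite set in a decreasing chain is the device of Charikar and Pabbaraju \cite{CP25}. The observation that finitely many languages give rise to only finitely many finite intersections is used in \cite{KM24,CP25} and in \cite[Appendix~B.1]{MVYZ26a}. Choosing one side of each $L_i$ in turn is the classical construction of a cohesive set \cite{Rog67}. Choosing the side by majority resembles the halving algorithm \cite{Lit88}, with examples as the voters.

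Weighted voting is standard in online learning \cite{LW94}. Kleinberg, Peale, and Reingold \cite{KPR26}, adapting an algorithm of Joshi et al.\ for learning from demonstrations, already output the unseen string with the largest weighted support. Our second generator has the same output rule. Their updates and analysis differ from ours, and under noise they obtain mistake bounds that scale with the adversary's suboptimality. Here the number of mistakes must be finite although the noise is infinite.

\section{Preliminaries and Model}\label{sec:prelim}

\paragraph{Notation.}
We identify the universe $U$ of strings with $\N=\{1,2,\dots\}$. A \emph{language} is an infinite subset of $U$. A countable collection is listed as $\cL=\{L_1,L_2,\dots\}$, with repeated entries if it is finite. An \emph{enumeration} is an infinite sequence $x=(x_1,x_2,\dots)$ of distinct strings. We write
\[
S_n=\{x_1,\dots,x_n\}
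\qquad\text{and}\qquad
R(L;x_{1:n})=\frac{|S_n\setminus L|}{n}
\]
for the sample in round $n$ and its \emph{noise rate} with respect to $L$.

\begin{definition}[Noise with Arbitrary Omissions]\label{def:noise}
An enumeration $x$ has \emph{$o(1)$-noise} for $K$ if $R(K;x_{1:n})\to0$. For $c\in(0,1)$, it has \emph{$c$-noise} for $K$ if $R(K;x_{1:n})\le c$ for all but finitely many $n$. No particular element of $K$ is required to appear.
\end{definition}

In \cite{MVYZ26a}, the adversary lists all of some infinite $\widehat K\subseteq K$, and noise is measured against $\widehat K$. This gives the same enumerations. In one direction, $R(K;x_{1:n})\le R(\widehat K;x_{1:n})$. In the other, take $\widehat K=K\cap\{x_1,x_2,\dots\}$, which has the same noise rates as $K$ and is therefore infinite.

\begin{definition}[Generation in the Limit]
In round $n$, a generator reads $x_1,\dots,x_n$ and outputs a \emph{fresh} string $w_n$, that is, one outside $S_n\cup\{w_1,\dots,w_{n-1}\}$. A collection $\cL$ is \emph{generable in the limit} under a noise regime if some generator has the following property: for every $K\in\cL$ and every enumeration in that regime for $K$, we have $w_n\in K$ for all large $n$.
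\end{definition}

In every round, every infinite set contains a fresh string. As in \cite{MVYZ26a}, the generator may make any query about $\cL$, but it learns about $K$ only through the examples. Appendix~\ref{app:sets} shows that the oracles used there also suffice here.

\section{Generation in the Limit under Contamination}\label{sec:generation}

\subsection{Generation with Vanishing Noise Rate}

\begin{theorem}[{\cite[Theorem~5.1]{MVYZ26a}}]\label{thm:vanishing}
Every countable collection is generable in the limit under $o(1)$-noise and arbitrary omissions.
\end{theorem}

\paragraph{Pseudocode.}
Algorithm~\ref{alg:majority} builds a new chain of sets in each round. Its output is always defined, because $C_0$ is infinite.

\begin{algorithm}[H]
\caption{Majority Vote of the Examples (round $n$)}\label{alg:majority}
\begin{algorithmic}[1]
\State $C_0\gets U$
\For{$i=1,\dots,n$}
\State $C_i\gets$ whichever of $C_{i-1}\cap L_i$ and $C_{i-1}\setminus L_i$ contains more of $S_n$ (the first, if tied)
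\EndFor
\State Output the least fresh string of the last infinite set in $C_0\supseteq C_1\supseteq\dots\supseteq C_n$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}]
Let $K=L_z$. Partition $U$ into at most $2^z$ \emph{cells} according to membership in $L_1,\dots,L_z$. Each cell is contained in $K$ or disjoint from it. Call a cell \emph{bad} if it is finite or disjoint from $K$. There are finitely many bad cells, and each contains $o(n)$ elements of $S_n$. On the other hand, in every round $n\ge z$ the set $C_z$ is a cell with
\[
|C_z\cap S_n|\ \ge\ n/2^z,
\]
since each vote keeps at least half of the remaining examples. So for all large $n$ the cell $C_z$ is not bad: it is an infinite subset of $K$. The last infinite set of the chain then lies inside $C_z$, and $w_n\in K$.
\end{proof}

\begin{remark}[An Explicit Bound]
Let $d_z$ be the largest size of a finite cell, or $0$ if there is none. The proof gives $w_n\in K$ in every round $n\ge z$ with $n>2^z\max\{d_z,\,|S_n\setminus K|\}$.
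\end{remark}

\subsection{Characterization of Generation with Constant Noise Rate}

\begin{theorem}[{\cite[Theorem~5.4]{MVYZ26a}}]\label{thm:constant}
Let $c\in(0,1)$. A countable collection $\cL$ is generable in the limit under $c$-noise and arbitrary omissions if and only if it satisfies Condition~\ref{cond}.
\end{theorem}

\begin{condition}\label{cond}
If $\cL'\subseteq\cL$ is finite and non-empty, and a single enumeration has $c$-noise for every member of $\cL'$, then $\bigcap_{L\in\cL'}L$ is infinite.
\end{condition}

This is Condition~1 of \cite{MVYZ26a}, with its two alternatives written as an implication.

\begin{example}[{cf.\ \cite[Theorem~B.3]{MVYZ26a}}]\label{ex:finite}
Given $c\in(0,1)$, take an integer $k>1/c$ and let $L_i=\{t\in\N: t\not\equiv i \pmod k\}$ for $1\le i\le k$. The enumeration $x_t=t$ has $R(L_i;x_{1:n})\to1/k<c$ for every $i$, yet $L_1\cap\dots\cap L_k=\emptyset$. So this finite collection violates Condition~\ref{cond}.
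\end{example}

\subsubsection*{Necessity of Condition~\ref{cond}}

\begin{proof}[Proof of Theorem~\ref{thm:constant} (Necessity)]
Run a successful generator on an enumeration that has $c$-noise for every member of a finite $\cL'$. Each member could be the target, so all but finitely many outputs lie in $\bigcap_{L\in\cL'}L$. The outputs are distinct, so this set is infinite.
\end{proof}

\subsubsection*{Sufficiency of Condition~\ref{cond}}

\paragraph{Pseudocode.}
Language $L_i$ starts with weight $2^{-i}$, which is halved in each round where its noise rate exceeds $c$. Thus its weight in round $n$ is
\[
a_i(n)=2^{-i-f_i(n)},\qquad\text{where}\quad f_i(n)=\bigl|\{m\le n: R(L_i;x_{1:m})>c\}\bigr|.
\]
The minimum in Algorithm~\ref{alg:weighted} is attained, because $\cost_n$ takes at most $2^n$ values.

\begin{algorithm}[H]
\caption{Weighted Vote of the Languages (round $n$)}\label{alg:weighted}
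\begin{algorithmic}[1]
\State Output the least fresh string $w$ that minimizes, among fresh strings,
\[
\cost_n(w)=\sum_{i\le n\,:\ w\notin L_i}a_i(n).
\]
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:constant} (Sufficiency)]
Call $i$ \emph{good} if the input has $c$-noise for $L_i$. A good weight is halved finitely often, and every other weight tends to $0$. Let $K=L_z$. Since $z$ is good, we can fix $k>z$ with $a_z(n)\ge2\cdot2^{-k}$ for all $n$. By Condition~\ref{cond}, the languages with good indices $i\le k$ have infinite intersection, so in each round $n$ they share a fresh string $u_n$. Hence
\begin{equation}\label{eq:cost}
\cost_n(w_n)\ \le\ \cost_n(u_n)\ \le \sum_{i\le k\text{ not good}}a_i(n)+\sum_{i>k}2^{-i}\ =\ o(1)+2^{-k}.
\end{equation}
For $n\ge z$, every string outside $K$ costs at least $a_z(n)\ge2\cdot2^{-k}$. So $w_n\in K$ for all large $n$.
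\end{proof}

\appendix

\section{Generation with Repetitions}

The proofs above do not depend on the appendices. Here we check two variants of the model.

\paragraph{Repeated Examples.}
When the input may repeat, \cite[Appendix~A]{MVYZ26a} measures noise along the infinite subsequence of first occurrences. Run either algorithm on that subsequence, with $n$ the number of distinct examples so far, and choose a fresh output in every round. Both proofs apply unchanged, since all they use about freshness is that it excludes finitely many strings.

\paragraph{Repeated Outputs.}
In \cite{KM24} the generator must avoid $S_n$ but may repeat itself. This can only help it, and Condition~\ref{cond} remains necessary. Indeed, suppose that $x$ has $c$-noise for all members of a finite $\cL'$ whose intersection $F$ is finite. List $F$ first, followed by the terms of $x$ outside $F$. The first $n$ terms of this list lie in $F\cup S_n$, so it too has $c$-noise for all members of $\cL'$. After round $|F|$, no unseen string belongs to all of them, so the generator errs infinitely often on one of them.

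\section{Additional Results}

\subsection{Oracles, Set-Based Outputs, and Density}\label{app:sets}

The generators of \cite{MVYZ26a} for Theorems~\ref{thm:vanishing} and~\ref{thm:constant} use a membership oracle and an \emph{intersection oracle}. Given a finite index set $I$, the latter reports whether $\Cl(I)=\bigcap_{i\in I}L_i$ is infinite. We set $\Cl(\emptyset)=U$. Both of our votes can be run in this form.

\begin{proposition}\label{prop:sets}
Let the target be $K=L_z$, and allow arbitrary omissions.
\begin{enumerate}
\item Under $o(1)$-noise, the two oracles suffice to find finite sets $I_n$ such that $\Cl(I_n)$ is infinite and, for all large $n$, $z\in I_n$.
\item Let $\cA$ be a family of finite index sets. Suppose it contains $\emptyset$ and every finite $I$ for which a single enumeration has $c$-noise for all $L_i$, $i\in I$. Under $c$-noise, membership queries to $\cL$ and to $\cA$ suffice to find sets $I_n\in\cA$ with $z\in I_n$ for all large $n$.
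\end{enumerate}
\end{proposition}

\begin{proof}
(1) The votes of Algorithm~\ref{alg:majority} need only membership queries on $S_n$. Let $J_i$ be the set of steps $j\le i$ at which the side inside $L_j$ won, so that $\Cl(J_i)\supseteq C_i$. Let $I_n$ be the last of $J_0\subseteq\dots\subseteq J_n$ with $\Cl(J_i)$ infinite. For large $n$, the cell $C_z$ is an infinite subset of $K$. Then $z\in J_z$ and $\Cl(J_z)$ is infinite, so $z\in I_n$.

(2) Among the $I\in\cA$ with $I\subseteq\{1,\dots,n\}$, let $I_n$ minimize the cost $\sum_{i\le n,\ i\notin I}a_i(n)$. Take $k$ as in the proof of Theorem~\ref{thm:constant}. For $n\ge k$, the set of good indices up to $k$ is a candidate, and its cost obeys the bound in~\eqref{eq:cost}. Any candidate that omits $z$ costs at least $2\cdot2^{-k}$. So $z\in I_n$ for large $n$.
\end{proof}

Under Condition~\ref{cond} we may take $\cA=\{I:\Cl(I)\text{ is infinite}\}$. In both regimes, $\Cl(I_n)\setminus S_n$ is then an infinite set that eventually lies in $K$. So the two oracles suffice, for both element-based and set-based outputs. Part~2 makes up to $2^n$ intersection queries in round $n$, where the generator of \cite{MVYZ26a} needs at most $n$. The theorems place no bound on this number.

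The proposition also gives the sufficiency directions of Theorems~6.11 and~6.14 of \cite{MVYZ26a}. The \emph{lower density} of $A$ in $L=\{\ell_1<\ell_2<\cdots\}$ is $\liminf_m|A\cap\{\ell_1,\dots,\ell_m\}|/m$. Fix $\rho\in(0,1]$, and call a finite $I$ \emph{dense} if $\Cl(I)$ has lower density at least $\rho$ in each $L_i$, $i\in I$. The first of those theorems assumes that $I$ is dense whenever $\Cl(I)$ is infinite, and we apply part~1. The second assumes that the dense sets form a family $\cA$ as in part~2, and we apply part~2. In both cases $\Cl(I_n)\setminus S_n$ is eventually a subset of $K$ of lower density at least $\rho$.

\subsection{Order Matters under Constant Noise}\label{app:order}

Algorithm~\ref{alg:majority}, like the generator in \cite[Appendix~B.1]{MVYZ26a}, computes from $S_n$ alone a non-empty set that eventually lies in $K$. No rule of this kind can prove Theorem~\ref{thm:constant}.

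\begin{proposition}
Let $c=1/2$, and let $\cL$ consist of the odd numbers $O$ and the even numbers $E$. Then $\cL$ satisfies Condition~\ref{cond}. However, there is no map $A$ from finite sets to non-empty sets such that, for each $K\in\cL$ and each enumeration with $c$-noise for $K$, we have $A(S_n)\subseteq K$ for all large $n$.
\end{proposition}

\begin{proof}
In every odd round, one of the two noise rates exceeds $1/2$. So no enumeration has $c$-noise for both languages, and Condition~\ref{cond} holds. Next, $1,2,3,4,\dots$ has $c$-noise for $O$, and $2,1,4,3,\dots$ has $c$-noise for $E$. In every even round, both have $S_n=\{1,\dots,n\}$. For large even $n$ we would therefore need $A(S_n)\subseteq O\cap E=\emptyset$.
\end{proof}

\end{document}
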